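\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\STAB}{STAB}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}
\newtheorem{conj}[thm]{Conjecture}

\begin{document}

\title{Limits of the exact subgraph hierarchy and its vertex-transitive variant on Paley graphs and binary hyperbolic quadrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact subgraph hierarchy (ESH) strengthens the Lov\'asz theta function as an upper bound on the stability number. Gaar and Pucher proved that for the Paley graph of order $q$ it gives no improvement up to level about $\sqrt q/2$. As a remedy they proposed the vertex-transitive ESH (VTESH), which first fixes a vertex.

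We study how much this remedy can achieve. For every Paley graph and every level, the VTESH bound exceeds half of the ESH bound. On the other hand, level $k$ of the VTESH is as strong as level $2k$ of the ESH on these graphs, up to a factor $1+O(q^{-1/4})$ and an additive $1$. If $k/\sqrt q\to\infty$ and $k\le q/2$, then the ESH bound is at least $(1-o(1))\frac{q}{2k}\log_2(k/\sqrt q)$. Hence neither hierarchy gives a bound of order $\log q$ at a sublinear level.

We then show that both extremes, no gain and a gain of a factor two, occur in one family of strongly regular graphs, the collinearity graphs of hyperbolic quadrics over $\F_2$. Such a graph on $n$ vertices has stability number $O(\log n)$. Both hierarchies equal the theta function up to a level of order $\sqrt n$. For $k/\sqrt n\to\infty$ and $k\le n/4$, the ESH bound is $(1+o(1))\frac nk\log_2(k/\sqrt n)$ and the VTESH bound is asymptotically half of it. Finally, assuming the Paley graph conjecture, we show that for prime order $p$ the ESH first improves on the theta function at a level of order $\sqrt p\log p$.
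\end{abstract}

\section{Introduction}

A stable set of a graph $G$ is a set of pairwise non-adjacent vertices, and the stability number $\alpha(G)$ is the largest size of such a set. Since computing $\alpha(G)$ is NP-hard, exact algorithms depend on good upper bounds. The standard semidefinite bound is the Lov\'asz theta function $\vartheta(G)$~\cite{Lovasz}.

The exact subgraph hierarchy (ESH) of Adams, Anjos, Rendl and Wiegele~\cite{AARW} tightens this bound without enlarging the matrix variable. Its $k$-th level $z_k(G)$ requires every principal submatrix of order $k$ to be a convex combination of stable set matrices. The hierarchy was developed computationally by Gaar and Rendl~\cite{GaarRendl}, and its formulations were compared by Gaar~\cite{Gaar}.

Gaar and Pucher~\cite{GP} studied the ESH for the Paley graph $P_q$. They proved that $z_k(P_q)=\vartheta(P_q)=\sqrt q$ for all $k\le \ell(q)=\lfloor(\sqrt q+3)/2\rfloor$, and for one more level if $q\geq 25$ and $\alpha(P_q)<\ell(q)$. To overcome this stagnation they introduced the vertex-transitive ESH (VTESH), which puts one vertex into the stable set and applies the ESH to its non-neighbors. Its bounds $z'_k$ satisfy $z'_k\le z_k$, and their computations for $q<200$ show a clear advantage. This leaves open how large the advantage can be, whether fixing a vertex ends the stagnation in general, and how fast either hierarchy decreases after level $\ell(q)$.

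Fixing a vertex of a Paley graph was used earlier by Gvozdenovi\'c, Laurent and Vallentin~\cite{GLV} and by Magsino, Mixon and Parshall~\cite{MMP}, and Kunisky~\cite{Kunisky} studied fixing several vertices. Cohen~\cite{Cohen} proved $\alpha(P_q)\ge(\frac12-o(1))\log_2 q$. For primes $p$, Hanson and Petridis~\cite{HP} proved $\alpha(P_p)\le(1+\sqrt{2p-1})/2$, which Cochrane~\cite{Cochrane} recently improved to $10p^{2/5}$. Both proofs use the polynomial method and do not bound the relaxations. Lower bounds are known for other hierarchies, for example for degree four sums of squares on Paley graphs~\cite{KY} and for the Lov\'asz--Schrijver hierarchy on random graphs~\cite{FK}. For the ESH on Paley graphs we know of no published lower bound, other than $\alpha(P_q)$, beyond level $\ell(q)+1$.

\textbf{Contribution and outline }
First, we bound the gain of the VTESH from both sides. For every Paley graph and every $k\geq1$ we prove
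\[
\tfrac12\, z_k(P_q)\;<\;z'_k(P_q)\;\le\;1+\bigl(1+O(q^{-1/4})\bigr)\,z_{2k}(P_q).
\]
So fixing a vertex is essentially worth a doubling of the level, but never more than a factor two in the bound. With Cochrane's theorem it follows that for every large prime order there is a level with $z'_k\le 0.88\,z_k$.

Second, we prove a lower bound for high levels. If $k/\sqrt q\to\infty$ and $k\le q/2$, then
\[
z_k(P_q)\ge(1-o(1))\,\frac{q}{2k}\log_2\frac{k}{\sqrt q}.
\]
The convex combinations in~\cite{GP} use stable sets with at most two vertices and at most one larger set. Ours use many stable sets, of up to logarithmic size, and keep pairs and single vertices for correcting the errors.

Third, we show that these results are sharp among strongly regular graphs of density about $1/2$. Let $H_m$ be the collinearity graph of the hyperbolic quadric in $\F_2^{2m}$. It has $n\sim2^{2m-1}$ vertices and $\alpha(H_m)\le 2m+1$. For $m\geq5$ we prove
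\begin{align*}
z'_k(H_m)&=z_k(H_m)=\vartheta(H_m)=2^{m-1}+1 &&\text{if } k\le 2^{m-2}+1,\\
2z'_k(H_m)&\sim z_k(H_m)\sim\frac nk\log_2\frac{k}{\sqrt n} &&\text{if } k/\sqrt n\to\infty \text{ and } k\le n/4 .
\end{align*}
Thus the inequality $z'_k\le z_k$ of~\cite{GP} can be an equality on $\Theta(\sqrt n)$ levels while both bounds are exponential in $\alpha$. In the same graphs the factor two is attained at higher levels, and the lower bound above has the right order. The ESH first reaches $\alpha(H_m)$ at level $(\frac12+o(1))n$, and the VTESH at level $(\frac14+o(1))n$.

All of these results are unconditional. In addition, assuming the Paley graph conjecture, we show that for primes $p$ the best possible replacement for $\ell(p)$ lies between $(\frac14-o(1))\sqrt p\log_2p$ and $(\frac12+o(1))\sqrt p\log_2p$.

Section~\ref{sec:background} collects the background. Section~\ref{sec:lower} constructs solutions for high levels of the ESH and applies them to Paley graphs. Section~\ref{sec:vt} compares the two hierarchies and evaluates them on $H_m$. Section~\ref{sec:conclusion} lists open questions.

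\textbf{Notation and terminology }
Graphs $G=(V,E)$ are finite and simple, and $n=|V|$. We write $G_I$ for the subgraph induced by $I$ and $\overline A$ for the adjacency matrix of the complement of $G$. For $U,T\subseteq V$, let $U(T)$ be the set of vertices in $U\setminus T$ that have no neighbor in $T$, and let $U(w)=U(\{w\})$. The incidence vector of $U$ is $\one_U$, the identity matrix is $I_n$, and the all-ones matrix is $\one_{n\times n}$. The sign matrix $\Sigma=\one_{n\times n}-2\overline A$ satisfies
\begin{align}\label{eq:sign}
(\Sigma\one_U)_w=|U|-2|U(w)|\qquad\text{for all } w\in V.
\end{align}
Matrix norms are spectral norms. Constants in $O(\cdot)$ are absolute, and $f\sim g$ means $f/g\to1$.

\section{Theoretical background}\label{sec:background}

\subsection{The two hierarchies}

A symmetric matrix $X$ indexed by $V$ is \emph{feasible} if $X_{ij}=0$ for all $\{i,j\}\in E$ and $X\succeq\diag(X)\diag(X)^T$. The largest trace of a feasible matrix is $\vartheta(G)$. The exact subgraph constraint (ESC) for $I\subseteq V$ is $X_I\in\STAB^2(G_I)$. Here $X_I$ is the principal submatrix on $I$, and $\STAB^2(G_I)$ is the convex hull of the matrices $\one_S\one_S^T$ over the stable sets $S\subseteq I$.

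We use the following reformulation. A \emph{weighting} $\mu$ assigns a number $\mu_S\ge0$ to each stable set $S$. We write $\mu[T]=\sum_{S\supseteq T}\mu_S$, with the abbreviations $\mu[i]$ and $\mu[i,j]$. Thus $\mu[\emptyset]$ is the total weight. A weighting of subsets of $I$ \emph{represents $X$ on $I$} if $\mu[i]=X_{ii}$ and $\mu[i,j]=X_{ij}$ for all distinct $i,j\in I$. Spare weight can be put on the empty set, so the ESC for $I$ holds if and only if a weighting of total weight at most $1$ represents $X$ on $I$. The ESC for $I$ implies the ESC for every subset of $I$.

A feasible matrix is \emph{$k$-feasible} if it satisfies the ESC for all $I$ with $|I|\le k$, and $z_k(G)$ is the largest trace of such a matrix. The $k$-feasible matrices form a convex set, so an optimal one can be averaged over any group of automorphisms. If $G$ is vertex-transitive, its local graph is $G^L=G_{V(v)}$ for any vertex $v$, and $z'_k(G)=1+z_k(G^L)$. By~\cite[Section~4]{GP},
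\begin{align}\label{eq:GP}
\alpha(G)=1+\alpha(G^L)\le z'_k(G)\le z_k(G)\le\vartheta(G).
\end{align}

Most of our solutions have the form
\[
X(a,\beta)=a\,(I_n+\beta\overline A).
\]
Part~(b) of the next lemma is the argument of~\cite[Section~3.2]{GP} with general parameters.

\begin{lem}\label{lem:sym}
Let the complement of $G$ be vertex-transitive and arc-transitive, with degree $d\geq1$ and smallest eigenvalue $-\lambda$.
\begin{enumerate}[(a)]
\item For $a>0$ and $\beta\ge0$, the matrix $X(a,\beta)$ is feasible if and only if $\beta\lambda\le1$ and $na\le1+\beta d$. Moreover, $\vartheta(G)=1+d/\lambda$.
\item If $k\le\min\{\lambda+1,\,n/\vartheta(G)\}$, then $z_k(G)=\vartheta(G)$.
\item If $v\in V$, $\emptyset\ne J\subseteq V(v)$ and $|J|<k$, then $z_k(G)\le1+d\,\alpha(G_J)/|J|$. In particular, $z_{d+1}(G)=\alpha(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
The matrix $X(a,\beta)-a^2\one_{n\times n}$ has the eigenvalue $a(1+\beta d-na)$ on the all-ones vector. Its other eigenvalues are $a(1+\beta\xi)$, where $\xi$ runs over the remaining eigenvalues of $\overline A$. By averaging, each level has an optimal matrix $X(a,\beta)$. Its trace $na$ is at least $1$, so $\beta\ge0$. This gives~(a).

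For~(b), let $a=\vartheta(G)/n$, $\beta=1/\lambda$ and $|I|\le k$. Give weight $a\beta$ to each non-adjacent pair in $I$, and weight $a-a\beta|I(i)|\ge0$ to each $\{i\}\subseteq I$. This represents $X(a,\beta)$ on $I$ with total weight at most $ak\le1$.

For~(c), a stable set containing $v$ has at most $\alpha(G_J)$ vertices in $J$. So the ESC for $J\cup\{v\}$ gives $a\beta|J|\le a\,\alpha(G_J)$, and we insert this into $na\le1+\beta d$. The last claim is the case $J=V(v)$.
\end{proof}

\subsection{Paley graphs}

Let $q\equiv1\pmod 4$ be a prime power and let $\chi$ be the quadratic character of $\F_q$. The Paley graph $P_q$ has vertex set $\F_q$, and $u,w$ are adjacent if $\chi(u-w)=1$. Lemma~\ref{lem:sym} applies with $d=(q-1)/2$. The other eigenvalues of $\overline A$ are $(-1\pm\sqrt q)/2$, see~\cite{BvM}. Hence
\begin{align}\label{eq:paley}
\lambda=\frac{\sqrt q+1}{2},\qquad \vartheta(P_q)=\sqrt q,\qquad \|\Sigma\|=\sqrt q+1\le2\sqrt q .
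\end{align}
Multiplication by nonzero squares acts transitively on $V(0)$, so $P_q^L$ is vertex-transitive.

The following well-known conjecture, see for example~\cite{Chung}, is assumed only in Theorem~\ref{thm:conditional}.

\begin{conj}[Paley graph conjecture]\label{conj}
For every $\delta>0$ there is an $\eta>0$ such that for all large primes $p$ and all $U,W\subseteq\F_p$ with $|U|,|W|>p^\delta$,
\[
\Bigl|\sum_{u\in U}\sum_{w\in W}\chi(w-u)\Bigr|\le p^{-\eta}|U||W|.
\]
\end{conj}

\subsection{Hyperbolic quadric graphs}\label{sec:quadric}

Let $m\ge5$. On $\F_2^m\times\F_2^m$ consider the quadratic form $Q(x,y)=x\cdot y$ and its bilinear form $\langle(x,y),(x',y')\rangle=x\cdot y'+x'\cdot y$. The vertices of $H_m$ are the nonzero vectors $w$ with $Q(w)=0$, and distinct vertices $w,w'$ are adjacent if $\langle w,w'\rangle=0$. This is a classical strongly regular graph, and by Witt's theorem Lemma~\ref{lem:sym} applies to it. Its parameters, see~\cite{BvM}, are
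\begin{align}\label{eq:quadric}
n=(2^m-1)(2^{m-1}+1),\qquad d=4^{m-1},\qquad\lambda=2^{m-1}.
\end{align}

The non-neighbors of $(e_1,0)$ are the vectors with $y_1=1$ and $x_1=\sum_{i\ge2}x_iy_i$. Deleting $x_1$ and $y_1$ identifies $H_m^L$ with the graph on $\F_2^{2m-2}$ in which $w,w'$ are non-adjacent if $Q'(w+w')=1$, where $Q'=\sum_{i\ge2}x_iy_i$. Translations and Witt's theorem show that Lemma~\ref{lem:sym} applies to this graph too. All Fourier coefficients of $(-1)^{Q'}$ are $\pm2^{m-1}$, and both signs occur at nontrivial characters. So the parameters of $H_m^L$ are
\begin{align}\label{eq:quadriclocal}
n_L=4^{m-1},\qquad d_L=2^{m-2}(2^{m-1}-1),\qquad\lambda_L=2^{m-2}.
\end{align}

The Gram matrix of a stable set of size $h$ is $\one_{h\times h}-I_h$ over $\F_2$. This gives a standard rank bound, used for the closely related symplectic graphs by Peeters~\cite{Peeters}.

\begin{obs}\label{obs:rank}
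The Gram matrix of a stable set $T$ of $H_m$ has rank at least $|T|-1$. Hence a stable set contained in
\[
W_j=\{(x,y): y_i=0 \text{ for all } i>j\}
\]
has at most $2j+1$ vertices. In particular, $\alpha(H_m)\le2m+1$.
\end{obs}

\section{The exact subgraph hierarchy at high levels}\label{sec:lower}

In this section we show that $X(a,\beta)$ with $\beta\approx2a$ satisfies the ESC on sets of many more than $1/a$ vertices, provided that most vertices cut each large set nearly in half.

\subsection{Balanced graphs}

Fix an integer $t\ge2$ and put $\eps=t^{-15}$. A vertex $w$ \emph{splits} a nonempty set $U$ if
\[
e^{-\eps}\le\frac{2|U(w)|}{|U|}\le e^{\eps}.
\]
For $K\ge1$, we call $G$ \emph{$(t,K)$-balanced} if the following holds for every stable set $T$ with $|T|<t$ and every $U\subseteq V(T)$ with $|U|\ge2^{-|T|}K$: at most $2^{-t}K$ vertices of $V(T)$ fail to split $U$.

\begin{lem}\label{lem:balanced}
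For every $t\geq2$, the graph $P_q$ is $(t,\,4t^{15}2^{t}\sqrt q)$-balanced and the graph $H_m$ is $(t,\,3t^{15}2^{m+t/2})$-balanced.
\end{lem}

\begin{proof}
Let $\sigma_T$ be the norm of the principal submatrix of $\Sigma$ on $V(T)$, and let $U\subseteq V(T)$ with $|U|\ge2^{-|T|}K$. If $w$ fails to split $U$, then $|(\Sigma\one_U)_w|\ge\eps|U|/2$ by~\eqref{eq:sign}. Summing squares, the number of such $w\in V(T)$ is at most
\begin{align}\label{eq:bad}
\frac{4\sigma_T^2}{\eps^2|U|}\le\frac{4t^{30}\,2^{|T|}\sigma_T^2}{K}.
\end{align}
For $P_q$ we have $\sigma_T^2\le4q$, and~\eqref{eq:bad} is at most $2^{-t}K$ for the stated $K$.

For $H_m$ we have $\Sigma_{ww'}=(-1)^{\langle w,w'\rangle}$, and $V(T)$ lies in a coset of $Y=T^\perp$. Up to signs of rows and columns, the matrix of these entries on the whole coset is $M=((-1)^{\langle w,w'\rangle})_{w,w'\in Y}$. The $(w,w')$ entry of $M^2$ is $|Y|$ if $w+w'\in Y\cap Y^\perp$, and $0$ otherwise. So $\sigma_T^2\le|Y|\,|Y\cap Y^\perp|$.

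Let $T$ span a space of dimension $h$, and let its Gram matrix have rank $r$. Then $|Y|=2^{2m-h}$ and $|Y\cap Y^\perp|=2^{h-r}$. Observation~\ref{obs:rank} gives $\sigma_T^2\le2^{2m+1-|T|}$. Hence~\eqref{eq:bad} is at most $8t^{30}4^m/K\le2^{-t}K$.
\end{proof}

In a balanced graph, weight can be spread almost evenly over the stable sets of a given size. The proof is the usual greedy count in pseudo-random graphs, see~\cite{KS}, arranged so that the upper bounds hold for every vertex and every pair.

\begin{lem}\label{lem:spread}
Let $G$ be $(t,K)$-balanced, let $2\le s\le t$, and let $U\subseteq V$ with $|U|\ge t^{18}K$. Then there is a weighting $\omega$ of the stable $s$-subsets of $U$ such that for all distinct $i,j\in U$,
\[
1-t^{-12}\le\omega[\emptyset]\le1,\qquad \omega[i]\le\frac{s}{|U|},\qquad\omega[i,j]\le\frac{2s(s-1)}{|U|^2}.
\]
\end{lem}

\begin{proof}
Call a stable set $T\subseteq U$ \emph{typical} if
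\[
e^{-\eps|T|}\le\frac{2^{|T|}|U(T)|}{|U|}\le e^{\eps|T|}.
\]
Call a sequence $(v_1,\dots,v_h)$ of distinct, pairwise non-adjacent vertices of $U$ \emph{good} if $\{v_1,\dots,v_i\}\cup R$ is typical for every $0\le i\le h$ and every set $R$ of at most two entries of the sequence. The empty sequence is good.

Let $(v_1,\dots,v_h)$ be good with $h<s$, and let $w\in U(\{v_1,\dots,v_h\})$. Appending $w$ gives a good sequence if $w$ splits $U(T)$ for all sets $T=\{v_1,\dots,v_i\}\cup R$ in which $R$ has at most one entry. There are at most $t^2$ such sets $T$. Each is typical, so $|U(T)|\ge2^{-|T|}K$, and each satisfies $w\in V(T)$. Hence the number of good extensions is at least
\[
e^{-\eps h}2^{-h}|U|-t^22^{-t}K\;\ge\;2^{-h}|U|\bigl(e^{-\eps h}-\eps/4\bigr)\;\ge\; e^{-\eps(h+1)}2^{-h}|U|.
\]
With $N=2^{-\binom s2}|U|^s$, there are therefore at least $e^{-\eps t^2}N$ good sequences of length $s$.

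Now fix a set $R$ of $r\in\{1,2\}$ vertices together with their positions in a good sequence of length $s$, and choose the other entries from left to right. Each new entry lies in $U(T)$, where $T$ consists of $R$ and all earlier entries. This set $T$ is typical whenever the choices so far extend to a good sequence. So the number of such sequences is at most
\[
\prod_{h=r}^{s-1}e^{\eps h}2^{-h}|U|\le e^{\eps t^2}\,2^{\binom r2}\,N\,|U|^{-r}.
\]

Let each good sequence of length $s$ contribute the weight $e^{-\eps t^2}/N$ to its set of entries. There are $s$ positions for one vertex and $s(s-1)$ for two, which gives the bounds on $\omega[i]$ and $\omega[i,j]$. Finally, $\omega[\emptyset]\ge e^{-2\eps t^2}\ge1-t^{-12}$, and $s\,\omega[\emptyset]=\sum_i\omega[i]\le s$.
\end{proof}

\subsection{Exactness on large subgraphs}

Lemma~\ref{lem:spread} represents a matrix $X(a,\beta)$ only approximately. Some rows can be entirely wrong, for example the row of a vertex with no neighbor in $I$. We treat these rows separately and then remove the remaining error.

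\begin{thm}\label{thm:exact}
There is a constant $t_0$ with the following property. Let $t\ge t_0$, let $G$ be a $(t,K)$-balanced graph on $n$ vertices, and let
\[
\frac{t}{2n}\le a\le\frac{1}{t^{19}K},\qquad\frac{2a}{1+a}\le\beta\le2a .
\]
Then $X(a,\beta)$ satisfies the ESC for every $I\subseteq V$ with $|I|\le(t-5)/(2a)$.
\end{thm}

\begin{proof}
Put $s=\lfloor t/2\rfloor$ and $b=a\beta$. Since $\beta\le2t^{-19}$, there is an integer $k$ such that $\Lambda=\beta k/2$ satisfies
\[
(s-1)(1-2t^{-2})\le\Lambda\le(s-1)(1-t^{-2}).
\]
From $\Lambda\le ak\le(1+a)\Lambda$ we get
\begin{align}\label{eq:k}
s-2\le ak\le s-1\qquad\text{and}\qquad\beta k\le t-2 .
\end{align}
In particular, $(t-5)/(2a)\le k\le n$ and $k\ge t^{18}K$. By enlarging $I$ we may assume that $|I|=k$.

\emph{Step 1: the main part.}
Let $\omega$ be the weighting from Lemma~\ref{lem:spread} for the set $I$ and the size $s$. Let $B$ be the set of vertices $i\in I$ that fail to split $I$ or have $\omega[i]<(1-t^{-4})s/k$. At most $K$ vertices are of the first kind. The nonnegative numbers $s/k-\omega[i]$ sum to at most $st^{-12}$, so at most $t^{-8}k$ vertices are of the second kind. Thus
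\begin{align}\label{eq:B}
a|B|\le\beta|B|\le2t^{-7}.
\end{align}

Multiply $\omega$ by $(1-t^{-4})\,a\Lambda k/(s(s-1))$. Since $2a\Lambda=bk$, every pair then has weight at most $(1-t^{-4})b$, and every vertex has weight at most $(1-t^{-2})a$. Now discard all sets that meet $B$, and call the result $\mu^0$. Discarding costs each vertex outside $B$ at most $b|B|$, and it costs the total weight at most $a|B|$. Hence for distinct $j,l\in I\setminus B$,
\begin{align}
\mu^0[j,l]&\le(1-t^{-4})b, & \mu^0[j]&\le(1-t^{-2})a,\label{eq:upper}\\
(s-1)\mu^0[j]&\ge a\Lambda-O(t^{-3})a, & (s-1)\mu^0[\emptyset]&\ge ak\Lambda/s-O(t^{-3}).\label{eq:lower}
\end{align}

\emph{Step 2: the exceptional vertices.}
For $i\in B$ let $J_i=I(i)\setminus B$. If $\beta|J_i|\le1/2$, put $\mu^i=0$. Otherwise $|J_i|\ge1/(4a)\ge t^{18}K$, and we take the weighting $\omega^i$ from Lemma~\ref{lem:spread} for the set $J_i$ and the size $t$. In this case $\mu^i$ gives the stable set $S\cup\{i\}$ the weight $b|J_i|\,\omega^i_S/t$. For distinct $j,l\in J_i$,
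\begin{align}\label{eq:exc}
\mu^i[j]=\mu^i[i,j]\le b\qquad\text{and}\qquad\mu^i[j,l]\le\frac{2tb}{|J_i|}\le4t\beta b .
\end{align}
Let $\mu=\mu^0+\sum_{i\in B}\mu^i$.

\emph{Step 3: correction by pairs and single vertices.}
For non-adjacent distinct $j,l\in I$ define
\[
\nu_{\{j,l\}}=b-\mu[j,l],\qquad\text{and for $j\in I$ define}\qquad\nu_{\{j\}}=a-\mu[j]-\sum_{l\in I(j)}\nu_{\{j,l\}} .
\]
If these numbers are nonnegative, then $\mu+\nu$ represents $X(a,\beta)$ on $I$.

We begin with the pairs. If $j,l\notin B$, then~\eqref{eq:B}, \eqref{eq:upper} and~\eqref{eq:exc} give $\mu[j,l]\le(1-t^{-4}+8t^{-6})b\le b$. If $j\in B$ and $l\notin B$, then only $\mu^j$ contributes, and $\mu[j,l]\le b$. If $j,l\in B$, then $\mu[j,l]=0$. So $\nu_{\{j,l\}}\ge0$ in all cases.

Next let $j\notin B$. Since $j$ splits $I$, we have $b|I(j)|\le e^\eps a\Lambda$. By~\eqref{eq:lower},
\[
\sum_{l\in I(j)}\nu_{\{j,l\}}\le b|I(j)|-(s-1)\mu^0[j]\le O(t^{-3})a .
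\]
Also $\mu[j]\le\mu^0[j]+b|B|\le(1-t^{-2}+2t^{-7})a$. Hence $\nu_{\{j\}}\ge0$ for large $t$.

Now let $i\in B$. If $\mu^i=0$, then $\nu_{\{i\}}=a-b|I(i)|\ge a-a/2-b|B|\ge0$. Otherwise~\eqref{eq:k} gives $\mu[i]\le b|J_i|/t\le(1-2/t)a$, while
\[
\sum_{l\in I(i)}\nu_{\{i,l\}}=b|I(i)|-t\,\mu^i[\emptyset]\le b|B|+t^{-12}b|J_i|\le3t^{-7}a .
\]
Again $\nu_{\{i\}}\ge0$.

\emph{Step 4: the total weight.}
We have $\nu[\emptyset]\le\sum_{j\in I}\nu[j]=ak-\sum_S|S|\mu_S$. Using~\eqref{eq:k} and~\eqref{eq:lower},
\begin{align*}
\mu[\emptyset]+\nu[\emptyset]&\le ak-\sum_S(|S|-1)\mu_S\le ak-(s-1)\mu^0[\emptyset]\\
&\le(s-1)\Bigl(\frac1s+\frac2{t^2}\Bigr)+O(t^{-3})\le1-\frac1t+O(t^{-3}).
\end{align*}
This is less than $1$ for large $t$, so the ESC for $I$ holds.
\end{proof}

\subsection{Behavior for Paley graphs}

We now apply Theorem~\ref{thm:exact} to Paley graphs. The same proof covers $H_m$, which we need in Section~\ref{sec:vt}.

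\begin{thm}\label{thm:lower}
For every $\eta>0$ there is a constant $C$ such that the following holds.
\begin{enumerate}[(a)]
\item If $C\sqrt q\le k\le q/2$, then $z_k(P_q)\ge(1-\eta)\dfrac{q}{2k}\log_2\dfrac{k}{\sqrt q}$.
\item If $H_m$ has $n$ vertices and $C\sqrt n\le k\le n/2$, then $z_k(H_m)\ge(1-\eta)\dfrac{n}{k}\log_2\dfrac{k}{\sqrt n}$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $n$ be the order of the graph, let $K=K(t)$ be as in Lemma~\ref{lem:balanced}, and let $t$ be the largest integer with $t^{20}K\le k$. As $k/\sqrt n\to\infty$, we have $t\sim\log_2(k/\sqrt n)$ for $P_q$ and $t\sim2\log_2(k/\sqrt n)$ for $H_m$.

Put $a=(t-5)/(2k)$. For large $t$ we have $t/(2n)\le a\le1/(t^{19}K)$, so $X(a,2a)$ satisfies all ESCs of order $k$ by Theorem~\ref{thm:exact}. It is feasible by Lemma~\ref{lem:sym}(a), because $a\le1/K$ and both $2\lambda$ and $n-2d$ are at most $K$. Hence $z_k\ge na=n(t-5)/(2k)$.
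\end{proof}

For $2\le k\le q/2$, Lemma~\ref{lem:sym}(c) gives $z_k(P_q)=O(q\,\alpha(P_q)/k)$. So for $k\ge q^{1/2+\delta}$ with fixed $\delta>0$, part~(a) has the right order along any sequence with $\alpha(P_q)=O(\log q)$.

To keep the value $\vartheta(P_q)$ itself we must take $a=1/\sqrt q$. Theorem~\ref{thm:exact} then needs $K<\sqrt q$, which the eigenvalues do not provide. Conjecture~\ref{conj} does, and it also gives an upper bound that matches up to a factor two. The count of stable sets in the proof follows Kleitman and Winston~\cite{KW} and Alon and R\"odl~\cite{AR}.

\begin{thm}\label{thm:conditional}
Assume Conjecture~\ref{conj}. For a prime $p\equiv1\pmod4$, let $k^*(p)$ be the largest $k$ with $z_k(P_p)=\vartheta(P_p)$. Then, as $p\to\infty$,
\[
\bigl(\tfrac14-o(1)\bigr)\sqrt p\,\log_2p\;\le\;k^*(p)\;\le\;\bigl(\tfrac12+o(1)\bigr)\sqrt p\,\log_2p .
\]
\end{thm}

\begin{proof}
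Fix $0<\delta<1/6$, take $\eta$ from Conjecture~\ref{conj}, let $p$ be large, and put $t=\lfloor(\frac12-2\delta)\log_2p\rfloor$. Let $|U|>p^\delta$. If $w$ fails to split $U$, then
\[
\Bigl|\sum_{u\in U}\chi(w-u)\Bigr|\ge\frac{\eps|U|}{2}-1>p^{-\eta}|U| .
\]
We apply the conjecture separately to the vertices $w$ for which this sum is positive and to those for which it is negative. It follows that at most $2p^\delta$ vertices fail to split $U$.

So $P_p$ is $(t,2^{t+1}p^\delta)$-balanced. Theorem~\ref{thm:exact} applies with $a=1/\sqrt p$ and $\beta=2a/(1+a)=1/\lambda$. This matrix is feasible and has trace $\sqrt p$. Hence $k^*(p)\ge\lfloor(t-5)\sqrt p/2\rfloor$.

For the upper bound we count the ordered stable sets of size $h=\lceil(1+3\delta)\log_2p\rceil$. Choose the vertices one at a time, and let $U$ be the set of common non-neighbors of those chosen so far. Call a step \emph{halving} if $|U|>p^\delta$ and the new vertex splits $U$. Any other step has at most $2p^\delta$ choices. After $i$ halving steps we have $|U|\le p\,(e^\eps/2)^i$. There are $2^h$ ways to select the halving steps, so the count is at most
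\[
2^h(2p^\delta)^h\prod_{i\ge0}\max\bigl\{1,\;p\,(e^\eps/2)^i\bigr\}=p^{\,\delta h+(1/2+o(1))\log_2p}.
\]

Let $k=\lceil(\frac12+2\delta)\sqrt p\log_2p\rceil$, and let $J$ be a uniformly random $(k-1)$-subset of $V(0)$. It contains a given $h$-set with probability at most $(2k/(p-1))^h=p^{-(1/2-o(1))h}$. Since $(\frac12-\delta)(1+3\delta)>\frac12$, some $J$ contains no stable set of size $h$. Lemma~\ref{lem:sym}(c) gives
\[
z_k(P_p)\le1+\frac{(p-1)h}{2(k-1)}=\Bigl(\frac{1+3\delta}{1+4\delta}+o(1)\Bigr)\sqrt p<\sqrt p .
\]
Thus $k^*(p)<k$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\section{The gain of the vertex-transitive hierarchy}\label{sec:vt}

\subsection{At most a factor two}

Restricting a symmetric solution to the local graph limits what fixing a vertex can achieve.

\begin{prop}\label{prop:half}
Let $G$ be a vertex-transitive graph on $n$ vertices whose complement has degree $d$. Then $z'_k(G)\ge1+\frac dn z_k(G)$ for all $k$. In particular, $z'_k(P_q)>\frac12z_k(P_q)$.
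\end{prop}

\begin{proof}
By averaging, there is an optimal $k$-feasible matrix whose diagonal entries all equal $z_k(G)/n$. Its principal submatrix on $V(v)$ is $k$-feasible for $G^L$ and has trace $d\,z_k(G)/n$. For $P_q$ we use $d/n=\frac12-\frac1{2q}$ and $z_k(P_q)\le\sqrt q$.
\end{proof}

Together with Theorem~\ref{thm:lower}, this shows that the VTESH also needs a linear level to give a logarithmic bound.

\begin{cor}\label{cor:linear}
For $k\le\ell(q)$ we have $z'_k(P_q)>\sqrt q/2$. If $k/\sqrt q\to\infty$ and $k\le q/2$, then
\[
z'_k(P_q)\ge(1-o(1))\frac{q}{4k}\log_2\frac{k}{\sqrt q}.
\]
In particular, $z'_k(P_q)/\log q\to\infty$ whenever $k=o(q)$.
\end{cor}

The last claim follows by comparing with level $\lfloor cq\rfloor$ for arbitrarily small fixed $c>0$.

Averaging also identifies the second level. Schrijver's bound $\vartheta^*$~\cite{Schrijver} adds the constraint $X\ge0$, and the ESCs of order two add further $X_{ij}\le X_{ii}$ and $X_{ii}+X_{jj}\le1+X_{ij}$. Since $P_q^L$ is vertex-transitive and has an edge, $\vartheta^*(P_q^L)$ is attained by a positive semidefinite matrix with constant diagonal at most $1/2$. Such a matrix satisfies the further inequalities, so $z'_2(P_q)=1+\vartheta^*(P_q^L)$ for every $q$. The differences of at most $0.0009$ reported in~\cite[Section~4.4]{GP} must therefore be numerical.

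\subsection{At least a doubling of the level}

We now strengthen $z'_k\le z_k$ for Paley graphs. A set of $2k$ vertices meets most translates of the local graph in about $k$ vertices. So the average of all translates of a local solution is almost $2k$-feasible.

\begin{thm}\label{thm:double}
There is a constant $C$ such that for every Paley graph $P_q$ and every $k\ge1$,
\[
z'_k(P_q)\le1+(1+Cq^{-1/4})\,z_{2k}(P_q).
\]
\end{thm}

\begin{proof}
By increasing $C$ we may assume that $q$ is large. If $2k\le\ell(q)$, then $z_{2k}(P_q)=\vartheta(P_q)$. If $2k>q$, then $z'_k(P_q)=\alpha(P_q)$. In both cases the claim follows from~\eqref{eq:GP}. So let $\sqrt q/4\le k\le q/2$, and put $\kappa=q^{-1/4}$ and $M=k+\lceil\kappa k\rceil\le2k$.

Let $Y$ be an optimal $k$-feasible matrix for $P_q^L$ with constant diagonal. Write its trace as $qa=z'_k(P_q)-1$. Then $a\le\kappa^2$, and the diagonal entries of $Y$ are at most $3a$. For $v\in\F_q$, let $Y^v$ be the translate of $Y$ to $V(v)$, padded with zeros. Each $Y^v$ is feasible for $P_q$. So is the average $\overline Y=\frac1q\sum_vY^v$, whose diagonal entries equal $a$.

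Fix a set $I$ with $|I|=2k$, and define
\[
M_v=\max\{M,|I(v)|\},\qquad\rho_v=\frac{M_v-1}{k-1}\le3,\qquad\rho=\frac{M-1}{k-1}=1+O(\kappa).
\]
Add dummy elements to $I(v)$ until it has $M_v$ elements, and choose a uniformly random $k$-subset. On the genuine vertices of this subset, $Y^v$ is represented by a weighting of total weight at most $1$. Take the expectation of this weighting and multiply it by $M_v(M_v-1)/(k(k-1))\le\rho_v^2$. The result $\mu^v$ satisfies, for all distinct $i,j\in I$,
\[
\mu^v[i,j]=Y^v_{ij},\qquad\mu^v[i]=\rho_vY^v_{ii},\qquad\mu^v[\emptyset]\le\rho_v^2 .
\]

By~\eqref{eq:sign} and~\eqref{eq:paley}, $\sum_v(|I(v)|-k)^2=\frac14\|\Sigma\one_I\|^2\le2qk$. Since $0\le M_v-M\le(|I(v)|-k)^2/(M-k)$, we obtain
\[
\frac1q\sum_v(\rho_v-\rho)\le\delta,\qquad\text{where }\delta=\frac{4}{\kappa k}\le16\kappa .
\]
Put $\sigma=\rho+3\delta$. The average $\mu=\frac1q\sum_v\mu^v$ then satisfies
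\[
\mu[i,j]=\overline Y_{ij},\qquad\rho a\le\mu[i]\le\sigma a,\qquad\mu[\emptyset]\le\rho^2+6\delta .
\]
We add weight to single vertices until $\mu[i]=\sigma a$ for all $i\in I$. This costs at most $6k\delta a\le24\kappa$. Hence $Z=\overline Y+(\sigma-1)aI_q$ is represented on $I$ with total weight at most
\[
\Gamma=\sigma^2+6\delta+24\kappa=1+O(\kappa).
\]

Neither $Z$ nor $\Gamma$ depends on $I$, so $Z/\Gamma$ satisfies all ESCs of order $2k$. It is feasible, because $\sigma^2\le\Gamma$ gives
\[
\frac Z\Gamma-\Bigl(\frac{\sigma a}{\Gamma}\Bigr)^2\one_{q\times q}\succeq\frac1\Gamma\bigl(\overline Y-a^2\one_{q\times q}\bigr)\succeq0 .
\]
Therefore $z_{2k}(P_q)\ge qa/\Gamma=(z'_k(P_q)-1)/\Gamma$.
\end{proof}

Applying this along the powers of two ties the gain of the VTESH to the stability number.

\begin{cor}\label{cor:gain}
Let $\mathcal K_q$ be the set of powers of two $k$ with $\ell(q)/2<k<q$. As $q\to\infty$, the geometric mean of the ratios $z'_k(P_q)/z_k(P_q)$ over $k\in\mathcal K_q$ is at most
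\[
\bigl(\tfrac12+o(1)\bigr)\,4^{\log_q\alpha(P_q)} .
\]
Consequently, the following holds.
\begin{enumerate}[(a)]
\item For every large prime $p\equiv1\pmod 4$ there is a $k\in\mathcal K_p$ with $z'_k(P_p)\le0.88\,z_k(P_p)$.
\item Along any sequence with $\alpha(P_q)=q^{o(1)}$, we have $z'_k(P_q)=(\frac12+o(1))z_k(P_q)$ for all but $o(|\mathcal K_q|)$ of the levels in $\mathcal K_q$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $z_{2k}\ge\alpha(P_q)\to\infty$, Theorem~\ref{thm:double} gives $z'_k/z_k\le(1+o(1))z_{2k}/z_k$ uniformly in $k$. The product of $z_{2k}/z_k$ over $\mathcal K_q$ telescopes to $\alpha(P_q)/\sqrt q$, and $|\mathcal K_q|=\frac12\log_2q+O(1)$. This proves the bound on the mean.

For~(a) we use Cochrane's theorem~\cite[Corollary~1.2]{Cochrane} that $\alpha(P_p)\le10p^{2/5}$ for all primes $p\equiv1\pmod4$. The mean is then at most $2^{-1/5}+o(1)<0.88$. In~(b) the mean is at most $\frac12+o(1)$, while every ratio exceeds $\frac12$ by Proposition~\ref{prop:half}.
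\end{proof}

\subsection{Behavior for hyperbolic quadric graphs}

The hypothesis of Corollary~\ref{cor:gain}(b) is expected to hold for primes, but it is open. For $H_m$ the stability number is known to be logarithmic, and we can evaluate both hierarchies without any hypothesis.

\begin{thm}\label{thm:quadric}
Let $m\ge5$ and $n=(2^m-1)(2^{m-1}+1)$. Then $\vartheta(H_m)=2^{m-1}+1$, and the following holds.
\begin{enumerate}[(a)]
\item We have $z_k(H_m)=\vartheta(H_m)$ for $k\le2^{m-1}+1$, and $z'_k(H_m)=\vartheta(H_m)$ for $k\le2^{m-2}+1$. Both bounds are less than $\vartheta(H_m)$ for $k>2^{m+3}$.
\item If $k/\sqrt n\to\infty$, then
\begin{align*}
z_k(H_m)&\sim\frac nk\log_2\frac k{\sqrt n}&&\text{for } k\le n/2,\\
z'_k(H_m)&\sim\frac n{2k}\log_2\frac k{\sqrt n}&&\text{for } k\le n/4 .
\end{align*}
\item As $m\to\infty$, the first level with $z_k(H_m)=\alpha(H_m)$ is $(\frac12+o(1))n$, and the first level with $z'_k(H_m)=\alpha(H_m)$ is $(\frac14+o(1))n$.
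\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:sym}(a) with~\eqref{eq:quadric} and~\eqref{eq:quadriclocal}, we have $\vartheta(H_m)=2^{m-1}+1$ and $\vartheta(H_m^L)=2^{m-1}$. Applying Lemma~\ref{lem:sym}(b) to both graphs gives the equalities in~(a).

For the upper bounds take the non-adjacent vertices $u=(e_1,0)$ and $v=(0,e_1)$. For $2\le j\le m$ let
\[
D_j=V(u)\cap W_j\qquad\text{and}\qquad D'_j=V(\{u,v\})\cap W_j .
\]
A vertex of $D_j$ has $y_1=1$, arbitrary $y_2,\dots,y_j$ and $x_2,\dots,x_m$, and $x_1=\sum_{i=2}^jx_iy_i$. It lies in $D'_j$ exactly if $x_1=1$. Hence
\[
|D_j|=2^{m+j-2}\qquad\text{and}\qquad|D'_j|=2^{m-2}(2^{j-1}-1).
\]
Adding $u$ to a stable subset of $D_j$ gives a stable subset of $W_j$. So by Observation~\ref{obs:rank}, stable subsets of $D_j$ have at most $2j$ vertices. For $k>2^{m+3}$, Lemma~\ref{lem:sym}(c) with $J=D_5$ gives $z_k(H_m)\le1+\frac58\cdot2^{m-1}$. With~\eqref{eq:GP} this completes~(a).

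For~(b), note that $d\sim n/2$ and $d_L\sim n/4$. Let $k\le n/2$, and let $j$ be minimal with $|D_j|\ge\min\{k-1,d\}$. Then $j=\log_2(k/\sqrt n)+O(1)$. Choose $J\subseteq D_j$ of size $\min\{k-1,d\}\sim k$. Lemma~\ref{lem:sym}(c) gives
\[
z_k(H_m)\le1+\frac{2jd}{|J|}\sim\frac nk\log_2\frac k{\sqrt n}.
\]
Now let $k\le n/4$, and choose in the same way $J\subseteq D'_j$ of size $\min\{k-1,d_L\}\sim k$. Lemma~\ref{lem:sym}(c) for the graph $H_m^L$ and its vertex $v$ gives
\[
z'_k(H_m)\le2+\frac{2jd_L}{|J|}\sim\frac n{2k}\log_2\frac k{\sqrt n}.
\]
The matching lower bounds follow from Theorem~\ref{thm:lower}(b) and Proposition~\ref{prop:half}.

For~(c), Lemma~\ref{lem:sym}(c) shows that the ESH is exact at level $d+1$ and the VTESH at level $d_L+1$. Let $k=\lfloor cn\rfloor$ with fixed $c>0$. By~(b), $z_k(H_m)\sim m/c$ if $c<\frac12$, and $z'_k(H_m)\sim m/(2c)$ if $c<\frac14$. For large $m$ these values exceed $2m+1\ge\alpha(H_m)$.
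\end{proof}

The sign matrix of $H_m$ has norm at most $2^m\le2\sqrt n$, the same bound that we used for Paley graphs. So strong regularity and this eigenvalue bound cannot give a stagnation level of order larger than $\sqrt n$. They also cannot improve Theorem~\ref{thm:lower}(a) by more than a factor $2+o(1)$.

\section{Conclusions and open questions}\label{sec:conclusion}

On Paley graphs, fixing a vertex is essentially worth a doubling of the level, but it improves the bound by less than a factor two. Both hierarchies need a linear level before they can give a logarithmic bound. The graphs $H_m$ show that the VTESH can stay at the theta function for $\Theta(\sqrt n)$ levels, just as the ESH does, and that it can gain the full factor two at higher levels.

Several questions remain. We have not proved Theorem~\ref{thm:conditional} unconditionally. To obtain the order $\sqrt p\log p$, it would suffice to have a saving of $(\log p)^{-16}$ in Conjecture~\ref{conj} for one fixed $\delta<1/2$. Cochrane~\cite{Cochrane} reaches sets of size $10p^{2/5}$, but shows only that the sum is strictly smaller than the trivial bound. Even under the conjecture, the constant between $1/4$ and $1/2$ is undetermined.

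For $k\le\ell(q)$ our results place $z'_k(P_q)$ between $\sqrt q/2$ and $\sqrt q$. It would be interesting to know its asymptotic value for primes, and whether it depends on $k$ in the range $2\le k\le\ell(q)$. Finally, Theorem~\ref{thm:quadric} locates the first improvement on $H_m$ only up to a constant factor, and the exact level is open for both hierarchies.

\end{document}
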